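\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{rem}{Remark}

\def\mb{\mathbf}
\def\mbb{\mathbb}
\def\mc{\mathcal}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\NOR}{NOR}
\DeclareMathOperator{\relu}{ReLU}

\begin{document}

\begin{frontmatter}

\title{VC (Vapnik--Chervonenkis) Dimension and Learnability of Linear Classifiers and Neural Networks under Log-Scale Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Classifiers are evaluated in floating-point arithmetic, that is, with a log-scale quantizer after every operation, while their sample complexity is analysed in exact arithmetic. This paper determines the Vapnik--Chervonenkis (VC) dimension of the quantized models up to absolute constants. For ReLU networks with $W$ parameters, $L$ layers, $p$-bit significands, and exponents bounded by $E$, it is $\Theta(W(p+\min\{\log E,\,L\log(W/L)\}))$ for all $W\ge 64L$ and $4\le p\le E\le\infty$. The formula holds down to one neuron: a linear classifier with $d$ weights has VC dimension $\Theta(d(p+\log\min\{d,E\}))$ in place of $d$. Its capacity therefore grows without bound as the quantization is refined, and is superlinear in $d$ at fixed precision when the exponents are unrestricted. Efficient learnability is lost as well. For $p\ge 2\log d+4$, statistical-query learning of floating-point linear classifiers has complexity $2^{\Omega(dp)}$, and under the learning-with-errors assumption no learner runs in time polynomial in $d$ and $p$. In the single format binary64, the problem is at least as hard as learning DNF formulas. The proofs treat the quantizer as an odd, monotone, sector-bounded map and drive it with terms that cancel in pairs.
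\end{abstract}

\begin{highlights}
\item Tight VC dimension of floating-point ReLU networks in size, depth, precision, and range.
\item One floating-point neuron has VC dimension $\Theta(d(p+\log\min\{d,E\}))$.
\item An upper bound that does not depend on the exponent range.
\item Statistical-query and cryptographic hardness of learning floating-point linear classifiers.
\end{highlights}

\begin{keyword}
VC dimension \sep log-scale quantization \sep floating-point arithmetic \sep PAC learning
\end{keyword}

\end{frontmatter}

\section{Introduction} \label{sec_intro}
The number of examples needed for probably approximately correct (PAC) learning is governed by the VC dimension \cite{behw,hanneke}. For the standard models, this quantity is known in exact arithmetic. Linear classifiers with $d$ weights have VC dimension $d$ and are learned in polynomial time by linear programming \cite{behw}. For ReLU networks with $W$ parameters and $L$ layers, the VC dimension lies between $\Omega(WL\log(W/L))$ and $O(WL\log W)$ \cite{bhlm}. A computer, however, rounds each partial sum to a grid whose spacing is proportional to the size of the number, and the resulting functions form a different class. The question is \textit{how many examples, and how much computation, are needed to learn the classifiers that floating-point arithmetic actually evaluates}.

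Earlier work approaches this question from three sides. First, the upper bounds of \cite{gj,bmm,bhlm} count the sign patterns of polynomials. They need operations with few polynomial pieces, whereas a quantizer has one piece for each representable number. The accompanying lower bounds \cite{bmm,bhlm}, like the memorization results of \cite{vys}, spend depth to extract bits from the weights. Second, a model with $W$ parameters of $b$ bits has VC dimension at most $Wb$. This counting bound, called the discretization trick in \cite{ssbd}, does apply to floating point, but it ignores the architecture and diverges with the exponent range. Third, the expressive power of floating-point models has been studied directly. Memorization and universal representation are proved for networks in \cite{park24,hwang25}, and representability by transformers is examined in \cite{park26}. Circuit upper bounds are derived from the monotonicity of rounded addition in \cite{li24}, and trade-offs between precision and expressivity appear in \cite{cpa}. Rounding is also known to invalidate robustness certificates of linear models \cite{jin}. To our knowledge, the VC dimension of floating-point networks has not been determined at any depth, and neither its value nor efficient learnability has been settled for a single neuron.

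Our view of the quantizer follows the work of Doostmohammadian, Gabidullina, and Rabiee \cite{source} on distributed training and CPU scheduling over log-quantized links. Their analysis sees the quantizer as an odd, monotone map with a \textit{sector bound}, a viewpoint that goes back to quantized control \cite{elia,fu}, and it arranges the exchanged terms to cancel in pairs. We apply the sector bound inside a single inner product, where our terms also cancel in pairs; none of the theorems of \cite{source} is needed. Cancelling pairs leave the exact sum unchanged but move the quantized one, and the sector bound makes the resulting dynamics converge from every initial state. This gives a comparator and a logic gate, from which we prove that the counting bound is tight for one neuron until the exponent field exceeds about $\log d$ bits (Theorem~\ref{thm_lin}). We then show that further exponent bits add no capacity beyond a constant factor, and obtain matching bounds at every depth (Theorem~\ref{thm_net}). Finally, the same constructions show that floating-point linear classifiers are hard to learn, even when the learner may output any efficiently computable hypothesis (Theorem~\ref{thm_hard}).

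\textit{Paper Organization:} Section~\ref{sec_prob} defines the arithmetic and the learning problem. Section~\ref{sec_alg} describes the constructions, and Section~\ref{sec_analysis} proves the theorems. Section~\ref{sec_ex} works through small examples. Section~\ref{sec_con} discusses the scope of the results.

\textit{Notations:} Logarithms have base $2$. Bit $j$ of a nonnegative integer is the coefficient of $2^j$ in its binary expansion. The vector $\mb{e}_i$ is the $i$-th unit vector, and $\mb{1}[\cdot]$ is the indicator. Commas between sequences denote concatenation. Constants in $O,\Omega,\Theta$ are absolute.

\section{Problem Formulation} \label{sec_prob}
\subsection{Log-Scale Quantization Model}
The numbers with $p$-bit significands, without and with a bound on the exponent, are
\begin{align*}
\mbb{F}_p&=\{m2^k:\ m,k\in\mbb{Z},\ |m|<2^p\},\\
\mbb{F}_{p,E}&=\{m2^k:\ m,k\in\mbb{Z},\ |m|<2^p,\ |k|\le E\}.
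\end{align*}
Thus $\log E$ is essentially the number of exponent bits. The quantizer $q:\mbb{R}\to\mbb{F}_p$ rounds to the nearest element, and its quantization level is $\rho=2^{-p}$.

\begin{ass} \label{ass_fp}
We have $4\le p\le E\le\infty$. Parameters and features lie in $\mbb{F}_{p,E}$. Intermediate results lie in $\mbb{F}_p$, so they neither overflow nor underflow. Ties are broken so that $q(ct)=cq(t)$ for all $c=\pm2^k$, as in the usual ties-to-even rule.
\end{ass}

Throughout the paper, $M:=3\cdot2^{p-1}$. The following facts are standard. Part (c) is the splitting device used in accurate summation \cite{rump}.

\begin{lem} \label{lem_q}
\textup{(a)} The map $q$ is odd and nondecreasing, and it satisfies the sector bound
\begin{align} \label{eq_sector}
|q(t)-t|\le\rho|t|.
\end{align}
In particular, it preserves signs.

\textup{(b)} If $s\in\mbb{F}_p$ and $|a|\le2^{-p-2}|s|$, then $q(s+a)=s$.

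\textup{(c)} If $|t|\le2^{p-1}$, then $q(q(t+M)-M)$ is an even integer nearest to $t$.
\end{lem}
\begin{proof}
In $[2^j,2^{j+1}]$, the set $\mbb{F}_p$ consists of the multiples of $2^{j+1-p}$. This gives \eqref{eq_sector}, and rounding to a nearest point is always monotone. It also shows that the neighbours of $s\neq0$ are at distance at least $\rho|s|$, which gives (b). For (c), the number $t+M$ lies in $[2^p,2^{p+1}]$, where $\mbb{F}_p$ consists of the even integers. Subtracting the even number $M$ leaves an even integer of magnitude at most $2^{p-1}$, which is in $\mbb{F}_p$.
\end{proof}

\subsection{ML Models}
\subsubsection{Linear Classifier}
For $\mb{w},\mb{x}\in\mbb{F}_{p,E}^d$, the inner product is accumulated from left to right:
\begin{align} \label{eq_dot}
s_0=0,\qquad s_i=q\big(s_{i-1}+\pi(w_ix_i)\big),\qquad f_{\mb{w}}(\mb{x})=\mb{1}[s_d>0].
\end{align}
Here $\pi=q$ if products are rounded separately, and $\pi$ is the identity for fused multiply-add. Every result below holds for both choices. The class of all $f_{\mb{w}}$ is denoted by $\mc{H}_{d,p,E}$.

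\subsubsection{ReLU Network}
As in \cite{bhlm}, an architecture is a directed acyclic graph with input nodes, computing units, and one output unit. The units are arranged in layers, and a unit may read the inputs and any earlier layer. It evaluates \eqref{eq_dot} on its incoming values in a fixed order, followed by a bias, which is a weight on the constant feature $1$. Hidden units apply $\relu(s)=\max\{s,0\}$, and the output unit applies $\mb{1}[s>0]$. Let $V(W,L,p,E)$ be the largest VC dimension of an architecture with at most $W$ parameters (weights and biases) and at most $L$ layers. One layer is a linear classifier.

\subsection{Learning Theory}
A class shatters a set if it realizes all of its labelings, and the VC dimension is the largest size of a shattered set. For VC dimension $V\ge2$, the PAC sample complexity at small error $\varepsilon$ and failure probability $\delta$ is $\Theta((V+\log(1/\delta))/\varepsilon)$ \cite{hanneke}. We use two known counting results.

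\begin{lem} \label{lem_tools}
\textup{(a)} \cite{haussler} Suppose that, under some distribution, $N$ members of a class of VC dimension $V$ disagree pairwise with probability more than $\varepsilon$. Then $N\le e(V+1)(2e/\varepsilon)^V$. In particular, $N\le2^{10V}$ for $\varepsilon=1/30$ and $V\ge1$.

\textup{(b)} \cite{matousek} Any $J$ affine functions on $\mbb{R}^W$ have at most $\sum_{i\le W}2^i\binom Ji\le(2J+1)^W$ sign patterns in $\{-,0,+\}^J$.
\end{lem}

We say that an algorithm \textit{learns} a class if, for every target in the class and every distribution, it returns a hypothesis of error at most $1/4$ with probability at least $3/4$. The hypothesis may have any form, and its evaluation counts toward the running time. The constants are immaterial by boosting \cite{schapire}. A \textit{statistical-query} (SQ) learner \cite{kearns} sees no examples. It submits functions $\phi(\mb{x},y)\in[-1,1]$ and receives their expectations up to an additive tolerance $\tau$.

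The next assumption is used only in Theorem~\ref{thm_hard}(ii). It is the learning-with-errors (LWE) assumption, and it follows from the worst-case quantum hardness of approximating lattice problems within polynomial factors \cite{regev,prs}.

\begin{ass} \label{ass_lwe}
Fix any $c\ge2$, and let $Q$ be the least power of two with $Q\ge n^c$. Let $\mb{u}\in\mbb{Z}_Q^n$ be a uniform secret. Consider samples $(\mb{a},\langle\mb{u},\mb{a}\rangle+\eta \bmod Q)$, with $\mb{a}$ uniform and $\eta$ a centred Gaussian of variance $n$ rounded to an integer. No algorithm running in time polynomial in $n$ distinguishes these from uniform samples with constant advantage.
\end{ass}

\section{The Proposed Constructions} \label{sec_alg}
A \textit{word} is a finite sequence $\sigma=(a_1,\dots,a_t)$ in $\mbb{F}_p$. It acts on a state $s\in\mbb{F}_p$ by
\begin{align*}
\sigma(s)=q(\cdots q(q(s+a_1)+a_2)\cdots+a_t).
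\end{align*}
This map is nondecreasing, and
\begin{align} \label{eq_scale}
(c\sigma)(cs)=c\,\sigma(s)\qquad\text{for }c=\pm2^k.
\end{align}
In all our constructions the products $w_ix_i$ lie in $\mbb{F}_p$. They form a word $\sigma$, and $s_d=\sigma(0)$ for either choice of $\pi$.

\subsection{Linear Classifier: Reading the Significands}
For $\mb{u},\mb{a}\in\{0,\dots,2^p-1\}^k$ and $1\le j\le p-1$, define vectors in $\mbb{F}_{p,p}^{2k+2}$ by
\begin{align} \label{eq_bits}
\mb{w}=(\mb{u},\,1,\,1,\,\mb{u}),\qquad \mb{x}=(\mb{a},\,2^jM,\,-2^jM,\,-\mb{a}).
\end{align}
Each term is matched by its negative, so the computed inner product consists of quantization error alone. Its sign will turn out to be bit $j$ of $\langle\mb{u},\mb{a}\rangle$.

\subsection{Linear Classifier: Reading the Exponents}
Exponents are harder to read, since a term large enough to affect one scale erases the scales far below it. We therefore do not decode individual weights. We compare many exponents with random thresholds, and combine the outcomes in a formula that is sensitive to small changes in its inputs.

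Two short words serve to double and to halve a nonzero state while fixing zero:
\begin{align*}
\alpha=(\tfrac12,\ M,\ -M),\qquad \beta=(-\tfrac54,\ 2^p,\ 1-2^p).
\end{align*}
For $r\ge0$, the \textit{comparator} $C_r$ and the \textit{attenuator} $A$ are
\begin{align*}
C_r=(\alpha,\,2\alpha,\,4\alpha,\dots,2^{3r+2}\alpha),\qquad A=(2^{6p+8}\beta,\,2^{6p+7}\beta,\dots,2^{2p+2}\beta).
\end{align*}
Their lengths are $9r+9$ and $12p+21$. Put $C=C_{2p+2}$ and $\Lambda=2^{6p+9}$.

Let $\lambda\ge1$ be a power of two. A word $\sigma$ \textit{encodes the bit $b$ at level $\lambda$} if $\sigma(0)=b\lambda$ and all its entries have magnitude at most $2^p\lambda$. Such words are combined by
\begin{align} \nonumber
\omega&=(\sigma_1,\,\lambda C,\,\lambda A,\ \sigma_2,\,\lambda C,\,\lambda A,\ \dots,\ \sigma_r,\,\lambda C),\\ \label{eq_nor}
\NOR_\lambda(\sigma_1,\dots,\sigma_r)&=(-\omega,\ \Lambda\lambda).
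\end{align}
This adds at most $r(30p+48)$ entries, and the added entries do not depend on the $\sigma_i$.

Let $\gamma=(3-\sqrt5)/2$ and $\kappa=2(1-\gamma)=\sqrt5-1$, so that $(1-\gamma)^2=\gamma$. Given $h,k\ge1$, set $R=\lceil\kappa^h\rceil$. Each leaf $v$ of a complete binary tree of height $h$ owns $k$ weights $2^{u_{v,1}},\dots,2^{u_{v,k}}$, with $u_{v,i}\in\{0,\dots,R-1\}$. Algorithm~\ref{alg_1} builds a word in which each of these weights occurs once, at a fixed position. Let $\mb{w}(\mb{u})$ have these weights at their positions and $1$ elsewhere. The feature vector holds the remaining factors, including the signs introduced by \eqref{eq_nor}, so its distribution does not depend on $\mb{u}$.

\begin{algorithm}
\textbf{Input:} $p$, $h$, $k$, $R$\;
\For{each leaf $v$, independently}{
Draw $I\in\{1,\dots,k\}$ and $\theta\in\{0,\dots,R-1\}$ uniformly and independently\;
Independently draw $\epsilon=1,-1,0$ with probabilities $\gamma,\gamma,1-2\gamma$\;
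Set $x_I=2\epsilon$, and $x_i=0$ for $i\ne I$\;
$\sigma_v\leftarrow(2^{u_{v,1}}x_1,\dots,2^{u_{v,k}}x_k,\ -3\epsilon2^{\theta},\ C_{R+1})$\;
}
\For{$j=1,\dots,h$ and each node $v$ of height $j$, with children $v',v''$}{
$\sigma_v\leftarrow\NOR_\lambda(\sigma_{v'},\sigma_{v''})$ with $\lambda=2^{3R+6}\Lambda^{j-1}$\;
}
\textbf{Return} the word of the root with the factors $2^{u_{v,i}}$ removed\;
\caption{Random feature vector for reading the exponents}
\label{alg_1}
\end{algorithm}

\subsection{Deep Network: Reading the Exponents Digit by Digit} \label{sec_deep}
With depth available, the bit extraction of \cite{bmm,bhlm} can be moved into the exponent. Let $B=2^{p+2}$, let $G\ge2$ be a power of two, and let $T\ge1$. The inputs are $x_1,\dots,x_k$ and masks $\xi_{t,r}$ for $1\le t\le T$ and $0\le r<G$. For integers $0\le U_i<G^T$, the first unit is $y_T=\relu(\sum_iB^{U_i}x_i)$. For $t=T,\dots,1$, with $H=G^{t-1}$, define
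\begin{align} \label{eq_deep}
\begin{aligned}
z_{t,r}&=\relu(y_t-B^{rH-1}), & v_{t,r}&=\relu(z_{t,r}-z_{t,r+1}),\\
y_{t-1}&=\relu\Big(\sum_{r<G}B^{-rH}v_{t,r}\Big),\quad & o_{t,r}&=\relu(v_{t,r}-\xi_{t,r}).
\end{aligned}
\end{align}
Here $0\le r\le G$ for $z_{t,r}$, and $0\le r<G$ otherwise. The unit $y_0$ is omitted, and the output unit sums all the $o_{t,r}$. The network has $3T+2$ layers and at most $k+2+T(10G+3)\le k+2+12GT$ parameters.

\section{Analysis of Capacity, Optimality and Hardness} \label{sec_analysis}
We first verify the three constructions. We then prove the upper bound, and combine the two sides in the theorems.

\begin{lem} \label{lem_bits}
(\textbf{significands}) In \eqref{eq_bits}, suppose that $S=\langle\mb{u},\mb{a}\rangle$ is odd and $S<2^p$. Then $f_{\mb{w}}(\mb{x})$ is bit $j$ of $S$.
\end{lem}
\begin{proof}
The first $k$ products and partial sums are integers in $[0,S]$, so the state reaches $S$ exactly. Since $S\le2^j2^{p-1}$, Lemma~\ref{lem_q}(c) and \eqref{eq_scale} show that the next two terms replace $S$ by the nearest multiple $S'$ of $2^{j+1}$. There is no tie because $S$ is odd and $j\ge1$. Also, $0\le S'\le2^p$. The remaining partial sums are integers in $[S'-S,S']\subseteq[-2^p,2^p]$ and are exact. The final state $S'-S$ is positive exactly when $S\bmod2^{j+1}>2^j$, that is, when bit $j$ of $S$ is $1$.
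\end{proof}

The comparator must work for states of very different sizes, and most of them suffer rounding errors that we do not track. The sector bound controls all of them at once.

\begin{lem} \label{lem_comp}
(\textbf{convergence}) For $y\in\mbb{F}_p$,
\begin{align*}
C_r(y)=0\ \text{ if }-2^r\le y\le0,\qquad C_r(y)=2^{3r+3}\ \text{ if }1\le y\le2^r.
\end{align*}
The entries of $C_r$ have magnitude at most $2^p2^{3r+3}$.
\end{lem}
\begin{proof}
Let $g(y)=\alpha(y)/2$. By \eqref{eq_scale}, $C_r(y)=2^{3r+3}g^{3r+3}(y)$, where the power of $g$ denotes iteration. For an integer $|y|\le7$, we have $y+\frac12\in\mbb{F}_p$ and $|y+\frac12|\le2^{p-1}$. Lemma~\ref{lem_q}(c) gives
\begin{align} \label{eq_half}
g(y)=\lceil y/2\rceil\qquad(y\in\mbb{Z},\ |y|\le7).
\end{align}
For arbitrary $y$, put $t_1=q(y+\frac12)$ and $t_2=q(t_1+M)$. By \eqref{eq_sector} and $\rho M=\frac32$,
\begin{align*}
|t_1|\le(1+\rho)(|y|+\tfrac12),\qquad |t_2-M|\le(1+\rho)|t_1|+\tfrac32.
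\end{align*}
As $2g(y)=q(t_2-M)$ and $\rho\le1/16$, it follows that
\begin{align*}
|g(y)|&\le\tfrac12(1+\rho)^3(|y|+\tfrac12)+\tfrac34(1+\rho)\\
&\le0.6|y|+1.1\le\max\{7,\ 0.76|y|\}.
\end{align*}
Since $0.76^3<\frac12$, every $|y|\le2^r$ satisfies $|g^{3r}(y)|\le7$. The map $g$ is nondecreasing and fixes $0$ and $1$. Hence $g^{3r}(y)$ lies in $[-7,0]$ in the first case and in $[1,7]$ in the second. By \eqref{eq_half}, $g^3(-7)=0$ and $g^3(7)=1$, so three more iterations send these intervals to $0$ and $1$, respectively. The largest entry of $C_r$ is $2^{3r+2}M\le2^p2^{3r+3}$.
\end{proof}

The gate keeps a decided outcome in a state that later terms cannot disturb, much as formulas are evaluated by order-preserving programs in \cite{blms}.

\begin{lem} \label{lem_nor}
(\textbf{gate}) If $\sigma_1,\dots,\sigma_r$ encode $b_1,\dots,b_r$ at level $\lambda$, then the word \eqref{eq_nor} encodes $1-\max_ib_i$ at level $\Lambda\lambda$.
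\end{lem}
\begin{proof}
Under $\beta$, the states $0$ and $2$ evolve as
\begin{align*}
0\mapsto-\tfrac54\mapsto2^p-1\mapsto0,\qquad 2\mapsto\tfrac34\mapsto2^p\mapsto1.
\end{align*}
So $\lambda A$ fixes $0$ and sends $\Lambda\lambda$ to $P:=2^{2p+2}\lambda$.

Run $\omega$ from $0$. We claim that the state just before $\sigma_i$ is $P$ if an earlier bit is $1$, and $0$ otherwise. This holds for $i=1$. From $0$, the word $\sigma_i$ leads to $b_i\lambda$. From $P$, it leads to $P$ by Lemma~\ref{lem_q}(b), because its entries are at most $2^p\lambda=2^{-p-2}P$ in magnitude. By Lemma~\ref{lem_comp}, $\lambda C$ fixes $0$ and sends both $\lambda$ and $P$ to $\Lambda\lambda$. Applying $\lambda A$ gives the claim for $i+1$.

Therefore $\omega(0)=\Lambda\lambda\max_ib_i$. Since $q$ is odd, the word $(-\omega,\Lambda\lambda)$ sends $0$ to $\Lambda\lambda(1-\max_ib_i)$. All its entries have magnitude at most $2^p\Lambda\lambda$.
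\end{proof}

The next lemma runs the tree at its unstable fixed point $\gamma$, as in Valiant's amplification method \cite{valiant}. The noise sensitivity of recursive monotone functions is studied in \cite{mo}.

\begin{lem} \label{lem_sep}
(\textbf{separation}) If $\mb{u}$ and $\mb{u}'$ differ in at least half of their $k2^h$ coordinates, then $f_{\mb{w}(\mb{u})}$ and $f_{\mb{w}(\mb{u}')}$ disagree on the output of Algorithm~\ref{alg_1} with probability at least $1/28$.
\end{lem}
\begin{proof}
Run the word of a leaf $v$ from $0$. The state before the comparator is $q(\epsilon(2^{u_{v,I}+1}-3\cdot2^\theta))$. The integer $2^{u_{v,I}+1}-3\cdot2^\theta$ has magnitude in $[1,2^{R+1}]$, and it is positive exactly when $u_{v,I}>\theta$. By Lemma~\ref{lem_comp}, the word encodes
\begin{align*}
b_v=\mb{1}\big[\epsilon(u_{v,I}-\theta-\tfrac12)>0\big]
\end{align*}
at level $2^{3R+6}$. By Lemma~\ref{lem_nor}, each inner node encodes the NOR of its children, and the bit of the root is the label.

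Let $b_v$ and $b_v'$ be the bits under $\mb{u}$ and $\mb{u}'$. At a leaf, exactly one nonzero value of $\epsilon$ gives $b_v=1$, so $\Pr[b_v=1]=\gamma$. Disjoint subtrees are independent and $(1-\gamma)^2=\gamma$. Thus $\Pr[b_v=1]=\Pr[b_v'=1]=\gamma$ at every node. Put $\delta_v=\Pr[b_v=1,\,b_v'=0]\le\gamma$. Then $\Pr[b_v\ne b_v']=2\delta_v$ and $\Pr[b_v=b_v'=0]=1-\gamma-\delta_v$. For a node whose children have values $\delta_1,\delta_2$, we get
\begin{align} \label{eq_rec}
\delta_v=\gamma-(1-\gamma-\delta_1)(1-\gamma-\delta_2)=\tfrac\kappa2(\delta_1+\delta_2)-\delta_1\delta_2.
\end{align}
The right side is nondecreasing in each argument on $[0,\gamma]^2$.

Let $\Delta_v$ be the number of coordinates of leaf $v$ in which $\mb{u}$ and $\mb{u}'$ differ. The threshold $\theta+\frac12$ separates $u_{v,I}$ from $u'_{v,I}$ with probability at least $\Delta_v/(kR)$. Hence
\begin{align*}
\delta_v\ge\frac{\gamma\Delta_v}{kR}\ge\tilde\delta_v:=\frac{a\Delta_v}{k},\qquad a:=\frac1{7R}.
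\end{align*}
Extend $\tilde\delta$ to the inner nodes by \eqref{eq_rec}. By induction, $0\le\tilde\delta_v\le\delta_v$, and $\tilde\delta_v\le\kappa^ja$ at height $j$. For two siblings at height $j$, we then have $\tilde\delta_1\tilde\delta_2\le\frac12(\tilde\delta_1+\tilde\delta_2)\kappa^ja$. The average $\mu_j$ of $\tilde\delta$ at height $j$ therefore satisfies
\begin{align*}
\mu_{j+1}\ge\kappa(1-\kappa^{j-1}a)\mu_j.
\end{align*}
Since $\kappa^h\le R\le2\kappa^h$ and $\kappa(\kappa-1)>0.29$,
\begin{align*}
\sum_{j=0}^{h-1}\kappa^{j-1}a\le\frac{\kappa^ha}{\kappa(\kappa-1)}<\frac12.
\end{align*}
By hypothesis $\mu_0\ge a/2$. So $\mu_h\ge\frac12\kappa^h\cdot\frac a2\ge\frac1{56}$, and the labels differ with probability at least $2\mu_h\ge\frac1{28}$.
\end{proof}

\begin{lem} \label{lem_deep}
(\textbf{depth}) If $(p+2)G^T\le E$, the architecture of Section~\ref{sec_deep} shatters $kT\log G$ points.
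\end{lem}
\begin{proof}
Take $\mb{x}=\mb{e}_i$ and masks in $\{0,B^{G^T}\}$. All parameters and features lie in $\mbb{F}_{p,E}$. Suppose that $y_t=B^{U}$ with $U=U_i\bmod G^t$, which holds for $t=T$, and let $r_t=\lfloor U/H\rfloor$. If $r\le r_t$, then $B^{rH-1}\le2^{-p-2}y_t$, and Lemma~\ref{lem_q}(b) gives $z_{t,r}=y_t$. If $r>r_t$, then $y_t\le B^{rH-1}$ and $z_{t,r}=0$. Hence $v_{t,r}=y_t\mb{1}[r=r_t]$, and $y_{t-1}=B^{U-r_tH}$ exactly. By induction, the $r_t$ are the base-$G$ digits of $U_i$.

The unit $o_{t,r}$ is positive exactly when $r=r_t$ and $\xi_{t,r}=0$. Fix $t$ and $0\le j<\log G$. Set $\xi_{t,r}=0$ for those $r$ whose bit $j$ is $1$, and set all other masks to $B^{G^T}$. The output unit adds nonnegative terms, so the label is bit $j$ of $r_t$. These $kT\log G$ bits can be chosen freely.
\end{proof}

We turn to the upper bound. A quantized sum inherits the exponent of one of its two terms, up to a bounded shift, and it cannot distinguish one large exponent gap from another. Put $D=3p+1$.

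\begin{lem} \label{lem_local}
(\textbf{locality in scale}) Let $m,n,k,l$ be integers with $|m|,|n|<2^{2p}$. Then $q(m2^k+n2^l)$ equals $m'2^{k+o}$ or $m'2^{l+o}$ for integers $|m'|<2^p$ and $|o|\le D$. The numbers $m',o$ and the choice between the two forms depend only on $m$, $n$, and the value of $k-l$ clipped to $[-D,D]$.
\end{lem}
\begin{proof}
If $n=0$, the result is $2^kq(m)$, where $q(m)$ is an integer of magnitude at most $2^{2p}$. The case $m=0$ is symmetric. Otherwise we may assume $k\ge l$, and the result is $2^kq(m+n2^{l-k})$. Each discontinuity of $q$ of magnitude at least $\frac12$ is a multiple of $2^{-p-1}$. So $q$ is constant on $(m-2^{-p-1},m)$ and on $(m,m+2^{-p-1})$. For $k-l\ge D$ we have $0<|n|2^{l-k}<2^{-p-1}$. It follows that, in every case,
\begin{align*}
q(m+n2^{l-k})=q\big(m+n2^{-\min\{k-l,D\}}\big).
\end{align*}
This element of $\mbb{F}_p$ is a multiple of $2^{-D}$ of magnitude at most $2^{2p+1}$. Write it as $m'2^o$ with $m'$ odd, or with $m'=o=0$.
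\end{proof}

\begin{lem} \label{lem_upper}
(\textbf{optimality}) For all $W\ge L\ge1$,
\begin{align*}
V(W,L,p,E)=O\big(W\big(p+\min\{\log E,\ L\log(1+W/L)\}\big)\big).
\end{align*}
\end{lem}
\begin{proof}
There are at most $(2^{p+1}(2E+1))^W$ parameter vectors, which gives the bound with $\log E$. For the other bound, write the parameters as $m_\vartheta2^{u_\vartheta}$. Fix the integers $m_\vartheta$, in one of at most $2^{(p+1)W}$ ways, and let $\mb{u}$ vary.

A \textit{path} starts with a bias or with an edge leaving an input, and then follows edges of the network. It contains at most one parameter from each layer and is determined by its parameters. If layer $i$ has $W_i$ parameters, the number of paths is at most
\begin{align*}
\prod_{i=1}^L(1+W_i)\le(1+W/L)^L=:K.
\end{align*}
Fix an example and write its features as $n_i2^{v_i}$ with $|n_i|<2^p$. For a path $P$, let $\varphi_P(\mb{u})$ be the sum of the $u_\vartheta$ along $P$, plus $v_i$ if $P$ starts at input $i$. Consider the affine functions
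\begin{align} \label{eq_affine}
\varphi_P(\mb{u})-\varphi_{P'}(\mb{u})-c,\qquad P,P'\text{ paths},\quad c\in\mbb{Z},\quad |c|\le5DW.
\end{align}
We claim that their signs determine the label.

The network applies $q$ at most $2W$ times. We show by induction that each number produced in a unit, after $t$ applications of $q$ in total, has the form
\begin{align*}
m2^{\varphi_P(\mb{u})+o},\qquad |o|\le Dt,
\end{align*}
where $P$ ends in that unit and $(m,P,o)$ is determined by the signs of \eqref{eq_affine}. Here $|m|<2^{2p}$ for an unrounded product, and $|m|<2^p$ otherwise. A bias, or a weight times an input, has this form with a path of length one. Multiplying the output of a unit by a weight extends $P$ by that edge and multiplies $m$ by $m_\vartheta$. A ReLU replaces $m$ by $\max\{m,0\}$. Rounding a single term is the case $n=0$ of Lemma~\ref{lem_local}. For a sum of two terms, the exponent gap is $\varphi_P-\varphi_{P'}+o-o'$ with $|o-o'|\le4DW$. Its value clipped to $[-D,D]$ is determined by the signs of \eqref{eq_affine}, so Lemma~\ref{lem_local} applies again. The label is determined by the final $m$, which proves the claim.

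Now suppose that $N$ examples are shattered. Together they give at most $11NK^2DW$ functions \eqref{eq_affine}, and Lemma~\ref{lem_tools}(b) yields
\begin{align*}
2^N\le2^{(p+1)W}(23NK^2DW)^W.
\end{align*}
Put $z=N/W$. Using $W\le K$ and $\log z\le z/2+1$, we obtain
\begin{align*}
z/2\le p+2+\log(23D)+4\log K=O\big(p+L\log(1+W/L)\big). \qquad\qedhere
\end{align*}
\end{proof}

\begin{theorem} \label{thm_lin}
(\textbf{linear classifiers}) Under Assumption~\ref{ass_fp}, for all $d\ge4$,
\begin{align*}
\VC(\mc{H}_{d,p,E})=\Theta\big(d\,(p+\log\min\{d,E\})\big).
\end{align*}
Moreover, $\VC(\mc{H}_{d,p,E})\ge(p-1)(\lfloor d/2\rfloor-1)$.
\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{lem_upper} with $L=1$ and $W=d+1$. In the lower bounds, unused coordinates are set to zero.

Take $k=\lfloor d/2\rfloor-1\ge d/5$ in \eqref{eq_bits}, and let every $u_i$ be odd. By Lemma~\ref{lem_bits}, the example with $\mb{a}=\mb{e}_i$ and index $j$ is labelled by bit $j$ of $u_i$. These $k(p-1)$ examples are therefore shattered.

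Let $t=\min\{d,E\}$. The bound just proved suffices if $p\ge\log t$, or if $t$ is below any fixed constant. Assume that $p<\log t$ and that $t$ is large. Run Algorithm~\ref{alg_1} with
\begin{align*}
h=\lfloor\tfrac12\log t\rfloor,\qquad k=\lfloor d/2^{h+1}\rfloor.
\end{align*}
The number $n=k2^h$ of free weights lies in $[d/4,d/2]$. Since $\kappa<2^{1/3}$, we have $R\le t^{1/6}+1$. Each leaf has $9R+19$ further entries, and the gates have fewer than $2^{h+1}$ inputs in total. So the number of other coordinates is at most
\begin{align*}
2^h(9R+60p+115)=O(t^{2/3})\le d/2.
\end{align*}
All weights and features are multiples of $\frac12$ in $\mbb{F}_p$. The logarithms of their magnitudes are at most
\begin{align*}
p+3R+6+h(6p+9)=O(t^{1/6})\le E.
\end{align*}
The classifiers $f_{\mb{w}(\mb{u})}$ thus belong to $\mc{H}_{d,p,E}$.

At most $2^nR^{n/2}$ points of $\{0,\dots,R-1\}^n$ differ from a given point in fewer than $n/2$ coordinates. Greedy selection gives at least $(R/4)^{n/2}$ vectors $\mb{u}$ that differ pairwise in at least $n/2$ coordinates. By Lemmas~\ref{lem_sep} and~\ref{lem_tools}(a),
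\begin{align*}
\VC(\mc{H}_{d,p,E})\ge\frac n{20}\log\frac R4\ge\frac d{80}(h\log\kappa-2)=\Omega(d\log t). \qquad\qedhere
\end{align*}
\end{proof}

\begin{theorem} \label{thm_net}
(\textbf{ReLU networks}) Under Assumption~\ref{ass_fp}, for all $L\ge1$ and $W\ge64L$,
\begin{align*}
V(W,L,p,E)=\Theta\Big(W\Big(p+\min\Big\{\log E,\ L\log\frac WL\Big\}\Big)\Big).
\end{align*}
\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{lem_upper}. Theorem~\ref{thm_lin} with $d=W-1$ gives the lower bound $\Omega(W(p+\log\min\{W,E\}))$, which suffices if $L\le4$ or $\log E\le4p$. Otherwise, set
\begin{align*}
b_0=\Big\lfloor\log\frac W{16L}\Big\rfloor\ge\frac16\log\frac WL,\qquad T_0=\Big\lfloor\frac{L-2}3\Big\rfloor\ge\frac L7,\qquad Z=\Big\lfloor\frac{\log E}2\Big\rfloor,
\end{align*}
with $Z=\infty$ if $E=\infty$. Choose $b=\min\{b_0,Z\}$, $G=2^b$, $T=\min\{T_0,\lfloor Z/b\rfloor\}$, and $k=\lfloor W/2\rfloor$. The network of Section~\ref{sec_deep} has at most $L$ layers. It has at most $W$ parameters, because $12GT\le W/4$. Also $(p+2)G^T\le E^{1/4}E^{1/2}\le E$. By Lemma~\ref{lem_deep}, its VC dimension is at least $kbT\ge k\min\{b_0T_0,Z/2\}$, which is the remaining term.
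\end{proof}

\begin{rem}
The counting bound is thus tight up to constants exactly when $\log E=O(p+L\log(W/L))$. The two sides of Theorem~\ref{thm_net} also match for very deep networks, where the exact-arithmetic bounds of \cite{bhlm} differ by a logarithmic factor. The reason is that, by Lemma~\ref{lem_local}, every exponent is tied to a single path.
\end{rem}

The last theorem concerns computation. Its first two parts rest on the fact that \eqref{eq_bits} evaluates the learning-with-rounding function of Banerjee, Peikert, and Rosen \cite{bpr}. Part (i) then uses the orthogonality argument of \cite{bfjkmr}, and part (ii) uses the rounding argument of \cite{bpr}. Related hardness is known for neurons with a periodic activation \cite{szb}; here the periodicity comes from the quantizer.

\begin{theorem} \label{thm_hard}
(\textbf{hardness}) Let Assumption~\ref{ass_fp} hold.
\begin{enumerate}
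\item[\textup{(i)}] Let $d\ge14$ and $p\ge2\log d+4$. If an SQ algorithm learns $\mc{H}_{d,p,E}$ with $T$ queries of tolerance $\tau$, then $T/\tau^2\ge\frac34\,2^{dp/16}-4$.
\item[\textup{(ii)}] Under Assumption~\ref{ass_lwe}, no algorithm learns the classes $\mc{H}_{d,p,p}$ in time polynomial in $d$ and $p$.
\item[\textup{(iii)}] Fix $p$ and a finite $E\ge13p+18$. If $\mc{H}_{d,p,E}$ can be learned in time polynomial in $d$, then DNF formulas can be learned in time polynomial in their size and number of variables.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $Q=2^\ell\ge2$, $2n+4\le d$, and $dQ^2\le2^p$. Identify $\mbb{Z}_Q$ with $\{0,\dots,Q-1\}$. Let $\psi:\mbb{Z}_Q\to\{-1,1\}$ be $1$ on $[Q/2,Q)$ and $-1$ elsewhere. For $\mb{u},\mb{a}\in\mbb{Z}_Q^n$, apply \eqref{eq_bits} to the vectors $(1,\mb{u})$ and $(1,2\mb{a})$ with $j=\ell$. Then $S=1+2\langle\mb{u},\mb{a}\rangle$ is odd and smaller than $dQ^2$. By Lemma~\ref{lem_bits}, the label, written as $\pm1$, is
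\begin{align} \label{eq_lwr}
F_{\mb{u}}(\mb{a})=\psi(\langle\mb{u},\mb{a}\rangle\bmod Q).
\end{align}
The weights depend only on $\mb{u}$ and the features only on $\mb{a}$. We take $\mb{a}$ uniform.

(i) Set $n=\lfloor d/2\rfloor-2$ and $\ell=\lfloor(p-\log d)/2\rfloor$. Then $n-1\ge d/4$ and $\ell\ge p/4$. Consider the $N=Q^{n-1}\ge2^{dp/16}$ targets with $u_1=1$. Since $\psi(t+Q/2)=-\psi(t)$, the Fourier transform of $F_{\mb{u}}$ on $\mbb{Z}_Q^n$ is supported on $\{r\mb{u}:r\text{ odd}\}$. If $r\mb{u}=r'\mb{u}'$, the first coordinate gives $r=r'$, and then $\mb{u}=\mb{u}'$ because $r$ is invertible. So the targets are orthonormal.

Write a query as $g_0(\mb{a})+yg_1(\mb{a})$ with $|g_1|\le1$, and let the oracle return $\mbb{E}g_0$ whenever this answer is valid. Fix the learner's random bits, and follow the run in which all answers are of this form. By Bessel's inequality, each answer is invalid for at most $\tau^{-2}$ targets, and the final hypothesis has correlation at least $\frac12$ with at most four targets. The learner thus succeeds on at most $T\tau^{-2}+4$ targets. Averaging over the random bits gives $T\tau^{-2}+4\ge\frac34N$.

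(ii) Suppose a learner runs in time $(dp)^c$. Take the least $Q=2^\ell\ge n^{c+3}$, with $d=2n+4$ and $p=2\ell+\lceil\log d\rceil$. For large $n$, the learner uses at most $n^{c+1}$ examples. Given samples $(\mb{a},b)$, feed it the features of $\mb{a}$ with label $\psi(b)$. Accept if its hypothesis predicts $\psi(b)$ on one fresh sample, and reject if it exceeds its time bound.

For uniform samples, the test accepts with probability at most $\frac12$. For LWE samples, the secret has an odd coordinate except with probability $2^{-n}$, and then $\langle\mb{u},\mb{a}\rangle$ is uniform modulo $Q$. The label differs from \eqref{eq_lwr} only if $|\eta|>n$, or if $\langle\mb{u},\mb{a}\rangle$ is within $n$ of $0$ or $Q/2$ modulo $Q$. This has probability at most $2e^{-n/2}+(4n+2)/Q$. So all labels agree with \eqref{eq_lwr} with probability $1-o(1)$, and the test accepts with probability at least $\frac9{16}-o(1)$. This contradicts Assumption~\ref{ass_lwe}.

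(iii) By complementing the labels, it suffices to learn a CNF formula with $m$ clauses on $n$ variables. Let $z_1,\dots,z_{2n}\in\{0,1\}$ be the values of the literals, and let $w_{i,j}\in\{0,1\}$ indicate whether literal $j$ occurs in clause $i$. The one-entry word $(w_{i,j}z_j)$ encodes this product at level $1$. By Lemma~\ref{lem_nor},
\begin{align*}
\sigma_i=\NOR_1\big((w_{i,1}z_1),\dots,(w_{i,2n}z_{2n})\big)
\end{align*}
encodes the negation of clause $i$, and $\NOR_\Lambda(\sigma_1,\dots,\sigma_m)$ encodes the value of the formula. This word has length $O(pmn)$. Its entries are multiples of $\frac12$ of magnitude at most $2^p\Lambda^2=2^{13p+18}$. Take the $w_{i,j}$ as weights, with weight $1$ at all other positions. The features then depend only on the assignment, so examples of the formula become examples of a member of $\mc{H}_{d,p,E}$.
\end{proof}

\begin{rem}
When $\log E=O(p)$, testing every weight vector takes $2^{O(dp)}$ queries of constant tolerance, so the exponent in (i) is optimal up to a constant. Part (iii) covers binary64, where $p=53$ and $13p+18=707$. Polynomial-time learning of DNF formulas is impossible if local pseudorandom generators with arbitrary polynomial stretch exist \cite{dv}.
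\end{rem}

\begin{rem} \label{rem_margin}
These effects are confined to a band around the hyperplane. By \eqref{eq_sector},
\begin{align*}
|s_d-\langle\mb{w},\mb{x}\rangle|\le\big((1+\rho)^{d+1}-1\big)\sum_i|w_ix_i|.
\end{align*}
If the relative margin $|\langle\mb{w},\mb{x}\rangle|/\sum_i|w_ix_i|$ always exceeds this factor, the labels are those of an exact linear classifier and the classical theory applies. For $d\rho\le1$ and a sufficient exponent range, this margin requirement has the right order. Prefix any of our words with a large power of two $H$, then $d$ copies of $\rho H/4$, then $-H$. By Lemma~\ref{lem_q}(b) the label is unchanged. The dimension becomes $2d+2$, and the relative margin tends to $d\rho/(8+d\rho)$ as $H$ grows.
\end{rem}

\section{Illustrative Examples} \label{sec_ex}
The following values are computed by hand from Section~\ref{sec_analysis}.

\textbf{Reading one weight:} Let $p=4$, so that $M=24$, and let $\mb{w}=(11,1,1,11)$. Table~\ref{tab_bits} evaluates the three examples given by \eqref{eq_bits}. The exact inner product is zero each time, while the labels are bits $1$, $2$, and $3$ of $11=(1011)_2$.

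\begin{table}[h]
\centering
\caption{Quantized partial sums for $p=4$ and $\mb{w}=(11,1,1,11)$}
\label{tab_bits}
\begin{tabular}{|c|c|c|c|}
\hline
$j$ & $\mb{x}$ & $s_1,\ s_2,\ s_3,\ s_4$ & label \\ \hline
1 & $(1,48,-48,-1)$ & $11,\ 60,\ 12,\ 1$ & 1 \\ \hline
2 & $(1,96,-96,-1)$ & $11,\ 104,\ 8,\ -3$ & 0 \\ \hline
3 & $(1,192,-192,-1)$ & $11,\ 208,\ 16,\ 5$ & 1 \\ \hline
\end{tabular}
\end{table}

\textbf{Standard formats:} The explicit bound in Theorem~\ref{thm_lin} uses only integers of magnitude at most $2^{2p}$. It therefore holds on IEEE hardware that accumulates from left to right in the stated format. Table~\ref{tab_formats} compares it with the earlier bounds.

\begin{table}[h]
\centering
\caption{VC dimension of linear classifiers with $d=1000$ weights}
\label{tab_formats}
\begin{tabular}{|c|c|c|c|}
\hline
Format & Exact arithmetic & Theorem~\ref{thm_lin} & Counting bound \\ \hline
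binary32 ($p=24$) & $1000$ & $\ge11477$ & $\le32000$ \\ \hline
binary64 ($p=53$) & $1000$ & $\ge25948$ & $\le64000$ \\ \hline
\end{tabular}
\end{table}

\section{Conclusions} \label{sec_con}
\subsection{Concluding Remarks}
The VC dimension of floating-point ReLU networks, and hence their PAC sample complexity, is determined up to absolute constants in size, depth, precision, and range. Significand bits contribute to the capacity at every depth, while exponent bits contribute until their number reaches order $L\log(W/L)$. For a single neuron, log-scale quantization raises the capacity and, under standard assumptions, destroys efficient distribution-free learnability.

These are worst-case statements, and Remark~\ref{rem_margin} describes the data to which they apply. The range-independent upper bound is proved without overflow or underflow of intermediate results. Its proof does not use the order of summation, whereas the lower bounds for one neuron are proved for left-to-right accumulation.

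\subsection{Future Directions}
The leading constant in Theorem~\ref{thm_lin} is not determined, and the cases $p\le3$ are not covered. It is also open whether the $d\log d$ term persists under pairwise summation. The hard distributions of Theorem~\ref{thm_hard} have strongly dependent features, which leaves the question of polynomial-time learning when the features are independent.

\end{document}
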